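# Optimal Iterative Schemes for Mixed Variational-Like Inequalities with Nonlinear Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast mixed variational-like inequalities can be solved, in the worst case, when the kernel η is only assumed continuous, skew-symmetric, and bounded by a multiple of the distance. For Lipschitz, η-strongly monotone maps with condition number κ, a one-step scheme reduces the residual by the factor $(1-\kappa^{-2})^{n/2}$ in n evaluations, provided that its auxiliary problems are solvable. Our main result is that this factor is exactly optimal: for every κ > 1, there is a kernel on $\ell^2$ for which no deterministic or randomized scheme does better, even if it knows η and uses derivatives of all orders. For Lipschitz, η-monotone problems having a solution, we obtain the rate $n^{-1/2}$ when, in addition, the kernel admits a Lipschitz, η-strongly monotone auxiliary map. No larger exponent is valid for all such kernels. Hence, the accelerations known for variational inequalities do not extend to variational-like inequalities in general.

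**Key Words.** Mixed variational-like inequalities, iterative schemes, η-monotone maps, η-cocoercive maps, oracle complexity.

## 1. Introduction

Throughout, K is a nonempty closed subset of a real Hilbert space H, and $f:K\to\mathbb R$ is lower semicontinuous. By a kernel, we mean a continuous map $\eta:K\times K\to H$ such that, for some λ > 0,

$$\eta(x,y)+\eta(y,x)=0,\qquad \|\eta(x,y)\|\le\lambda\|x-y\|,\qquad\text{for all }x,y\in K.$$

Given $F:K\to H$, the mixed variational-like inequality problem (MVLIP) asks for $x^*\in K$ with

$$\langle F(x^*),\eta(y,x^*)\rangle+f(y)-f(x^*)\ge0,\qquad\text{for all }y\in K.\tag{1}$$

Kernels other than $y-x$ arise from nonconvex optimization; see Ref. 1.

Ansari and Yao (Ref. 2) called for methods that compute solutions of (1), and obtained such methods from the auxiliary problem principle of Cohen (Ref. 3) and Zhu and Marcotte (Ref. 4). They treated η-cocoercive maps, and sums of such maps with Lipschitz, η-strongly monotone ones. Their kernel is affine in the first variable and satisfies $\eta(x,y)=\eta(x,z)+\eta(z,y)$. These two conditions force $\eta(x,y)=\Lambda(x-y)$ with Λ linear, so that (1) is an ordinary mixed variational inequality for $\Lambda^*F$. Further convergence theorems can be found in Refs. 5–8. As far as we know, the best rate attainable with a general kernel has not been determined.

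For $\eta(x,y)=x-y$, the optimal orders are known. If F is strongly monotone with condition number κ, the forward iteration of Zarantonello (Ref. 9) contracts by the factor $(1-\kappa^{-2})^{1/2}$ and needs $O(\kappa^2\log(1/\epsilon))$ steps. Extragradient methods lower this to $O(\kappa\log(1/\epsilon))$ (Refs. 10–11). For monotone Lipschitz equations, anchoring gives a residual of order $1/n$ (Ref. 12), the same order as for cocoercive ones.

In this paper, we show that neither acceleration survives the passage to general kernels. Cost is measured by the number of evaluations of F. The upper bounds assume that the auxiliary problems are solvable, which is automatic for unconstrained problems in finite dimension and holds in all our examples.

(i) For Lipschitz, η-strongly monotone maps, a one-step scheme has the rate $(1-\kappa^{-2})^{n/2}$ (Theorem 3.1). For each κ > 1, there is a kernel on $\ell^2$ for which this is the exact minimax rate for every n, including the constant (Theorem 5.1).

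(ii) The obstruction persists for a fixed kernel making a uniformly acute angle with $x-y$. For each θ ∈ (1,2), one such kernel on $\ell^2$ requires at least of the order of $\kappa^\theta\log(1/\epsilon)$ evaluations for all large κ (Theorem 5.2).

(iii) Suppose that (1) has a solution and that η admits a Lipschitz, η-strongly monotone auxiliary map. Then, the rate $n^{-1/2}$ is attainable for Lipschitz, η-monotone maps, and the rate $n^{-1}$ for η-cocoercive maps (Theorem 3.2). The exponent 1/2 cannot be increased over this class of kernels (Corollary 5.2). Thus, the η-cocoercivity of Ref. 2 changes the optimal exponent, which classical cocoercivity does not.

The lower bounds are the main contribution. The step that we use was proposed for unconstrained invex minimization by Barik, Sra, and Honorio (Ref. 13). Local oracles, and the device of revealing one direction per evaluation, come from Refs. 14–16. Exact minimax rates were known for smooth strongly convex minimization and for Hilbert space contractions (Refs. 17–18). Our bounds concern high dimension; for dimension-dependent bounds in a related non-Euclidean problem, see Ref. 19.

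The usual proofs hide a chain of directions by a rotation. This is not available here, because one kernel, known to the scheme, must serve all the hidden problems. We hide the chain as a path in a tree instead, and prove that every convex combination of the resulting matrices is well conditioned. A common kernel is then obtained by separation.

## 2. Preliminaries

A map $F:K\to H$ is called:

(i) η-monotone, if $\langle F(x)-F(y),\eta(x,y)\rangle\ge0$ for all $x,y\in K$;

(ii) η-strongly monotone with constant β > 0, if this inner product is at least $\beta\|x-y\|^2$;

(iii) η-cocoercive with constant α > 0, if it is at least $\alpha\|F(x)-F(y)\|^2$.

In case (iii), F is (λ/α)-Lipschitz. If F satisfies (ii) and is L-Lipschitz, its condition number is $\kappa=\lambda L/\beta$. We assume that K has more than one point, so that κ ≥ 1.

The η-subdifferential of f (see Ref. 8) and the residual of (1) are

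$$B(x)=\{w\in H: f(y)-f(x)\ge\langle w,\eta(y,x)\rangle\text{ for all }y\in K\},$$

$$r_F(x)=\inf\{\|F(x)+w\|:w\in B(x)\}.$$

Problem (1) reads $-F(x^*)\in B(x^*)$. Adding two of the defining inequalities gives

$$\langle w-w',\eta(x,y)\rangle\ge0,\qquad\text{for all }w\in B(x),\ w'\in B(y).\tag{2}$$

Consequently, if F is η-strongly monotone with constant β, then

$$\|x-y\|\le(\lambda/\beta)\,[r_F(x)+r_F(y)].\tag{3}$$

The solvability of the auxiliary problems is the following condition, which does not involve F.

**(S)** For all $a\in H$, ρ > 0, and $x\in K$ with $B(x)\ne\varnothing$, there is $y\in K$ such that $-a-\eta(y,x)/\rho\in B(y)$.

**Proposition 2.1.** Let H be finite dimensional, and let $G:K\to H$ be Lipschitz and η-strongly monotone. Assume that (1) is solvable for $F=G-p$, for every $p\in H$. Then, (S) holds. The solvability assumption is automatic if K = H and f = 0.

**Proof.** By (3), the solution $y=y(p)$ is unique and Lipschitz in p. Fix $w\in B(x)$, and put

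$$p_0=G(x)+w,\qquad e=\eta(y,x),\qquad \Psi(p)=G(y)-G(x)-w-a-e/\rho.$$

Since $w'=p-G(y)\in B(y)$, it suffices to solve $p-p_0=\Psi(p)$. Suppose that $p-p_0=t\Psi(p)$ with $0<t\le1$. Then,

$$w'-w+(1-t)[G(y)-G(x)]+t(w+a+e/\rho)=0.$$

Taking the inner product with e and using (2), we get $\|e\|\le\rho\|w+a\|$. Moreover, $\|y-x\|\le(L/\beta)\|e\|$, where L and β are the constants of G. Hence, all such p lie in a bounded set, and the Schaefer fixed-point theorem applies.

If K = H, then $\|G(x)-G(y)\|\ge(\beta/\lambda)\|x-y\|$ shows that G is injective with closed range. By invariance of domain, G is onto. This proves the last assertion. □

Let Φ(H) be the set of continuous, odd, positively homogeneous surjections $\varphi:H\to H$ with $\|\varphi(x)\|=\|x\|$. If K = H, f = 0, and $\eta(x,y)=\varphi(x-y)$ with φ ∈ Φ(H), then λ = 1, (S) holds, $B(x)=\{0\}$, and $r_F(x)=\|F(x)\|$.

A countable direct sum of such maps belongs to Φ of the Hilbert direct sum. Its continuity follows from blockwise convergence together with convergence of the norms.

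**Lemma 2.1.** Let $\mathcal N$ be a compact convex set of d × d matrices, and let β > 0 satisfy $\|Mx\|\ge\beta\|x\|$ for all $M\in\mathcal N$ and all x. Then, there is $\varphi\in\Phi(\mathbb R^d)$ such that

$$\langle Mx,\varphi(x)\rangle\ge\beta\|x\|^2,\qquad\text{for all }M\in\mathcal N,\ x\in\mathbb R^d.$$

**Proof.** Let a(x) be the point of least norm in the compact convex set $\mathcal Nx$. The map a is odd and positively homogeneous, and it is continuous by compactness and uniqueness. Also, $\langle Mx,a(x)\rangle\ge\|a(x)\|^2$ and $\|a(x)\|\ge\beta\|x\|$. Put $\varphi(x)=\|x\|a(x)/\|a(x)\|$ and φ(0) = 0. By the Borsuk theorem, an odd continuous self-map of a sphere is onto. Hence, φ is onto. □

We need the following consequence of a theorem of Kato.

**Lemma 2.2.** See Ref. 20, Theorem 1.1. For each s ∈ (0,1/2), there is $C_s\ge1$ such that every linear map Δ of a Euclidean space, with $\langle\Delta u,u\rangle\ge0$ for all u, satisfies

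$$\|(\Delta^s)^*u\|\le C_s\|\Delta^su\|,\qquad\langle(\Delta^s)^*u,\Delta^su\rangle\ge C_s^{-1}\|\Delta^su\|^2.$$

Here, $\Delta^s$ is the principal fractional power, and $C_s$ does not depend on the dimension.

## 3. Iterative Schemes

Fix ρ > 0 and $x_0\in K$ with $B(x_0)\neq\varnothing$. Given $x_n$, let $x_{n+1}\in K$ be any solution of

$$\langle\rho F(x_n)+\eta(x_{n+1},x_n),\eta(y,x_{n+1})\rangle+\rho[f(y)-f(x_{n+1})]\ge0,\quad\text{for all }y\in K.\tag{4}$$

This is the auxiliary problem of Ref. 2, with the difference of gradients $h'(x_{n+1})-h'(x_n)$ replaced by $\eta(x_{n+1},x_n)$. Under (S), the sequence is well defined.

**Theorem 3.1.** Assume (S). Let F be L-Lipschitz and η-strongly monotone with constant β, and let $\rho=\beta/L^2$. Then, (1) has a unique solution, the sequence generated by (4) converges strongly to it, and

$$r_F(x_n)\le(1-\kappa^{-2})^{n/2}\,r_F(x_0).\tag{5}$$

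**Proof.** Put $e=\eta(x_{n+1},x_n)$ and $g=F(x_{n+1})-F(x_n)$. By (4),

$$-F(x_n)-e/\rho\in B(x_{n+1}).$$

For every $w\in B(x_n)$, (2) gives $\|e\|^2/\rho\le-\langle F(x_n)+w,e\rangle$. Therefore,

$$\|e\|/\rho\le r_F(x_n),\qquad r_F(x_{n+1})^2\le\|e\|^2/\rho^2-(2/\rho)\langle g,e\rangle+\|g\|^2.\tag{6}$$

The sum of the last two terms is at most

$$-L^2\|x_{n+1}-x_n\|^2\le-(L/\lambda)^2\|e\|^2=-\kappa^{-2}\|e\|^2/\rho^2.$$

This proves (5). By (3), $\{x_n\}$ is a Cauchy sequence; let $x^*$ be its limit. There are $w_n\in B(x_n)$ with $w_n\to-F(x^*)$. Since η is continuous and f is lower semicontinuous, $-F(x^*)\in B(x^*)$. Uniqueness follows from (3). □

Without strong monotonicity, we apply (4) to a sequence of Tikhonov regularizations.

**Theorem 3.2.** Assume (S), and let $x^*$ solve (1). Assume that:

(i) a 1-Lipschitz map $G:K\to H$, η-strongly monotone with constant c, is given;

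(ii) F is η-monotone and L-Lipschitz.

Put $R=\max\{\|x_0-x^*\|,\,r_F(x_0)/L\}$, and let 0 < ε < 1. Then, a point with $r_F(x)\le\epsilon LR$ can be found with $O(\epsilon^{-2})$ evaluations of F. If F is η-cocoercive with constant α and L = λ/α, then $O(\epsilon^{-1})$ evaluations suffice. The implied constants depend only on χ = λ/c.

**Proof.** Note that χ ≥ 1. For j ≥ 0, put

$$\tau_j=2^{-j}L/(2\chi),\qquad F_j=F+\tau_j[G-G(x_0)],\qquad r_j=r_{F_j}.$$

Set $z_{-1}=x_0$. At stage j, apply (4) to $F_j$, starting from $z_{j-1}$, for enough steps to guarantee that $r_j$ is divided by 8χ. Call the result $z_j$. The condition number of $F_j$ is at most $4\chi^22^j$, so $O(4^j)$ steps suffice.

We claim that $r_j(z_j)\le\tau_jR$. This holds for j = 0, since $r_0(x_0)\le LR$. Suppose that it holds for j. Since $r_j(x^*)\le\tau_jR$, (3) gives $\|z_j-x^*\|\le2\chi R$, and hence $\|z_j-x_0\|\le3\chi R$. Thus,

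$$r_{j+1}(z_j)\le\tau_jR+3\chi\tau_{j+1}R\le5\chi\tau_{j+1}R,$$

and the claim follows for j + 1. In the same way, $r_F(z_j)\le4\chi\tau_jR=2^{1-j}LR$. Summing the costs of the stages proves the first assertion.

In the η-cocoercive case, take ρ = α at each stage, and note that $\tau_j\le c/(2\alpha)$. Let u and g be the increments of x and F in one step. The last two terms in (6), written for $F_j$, add up to at most

$$-2\|g\|^2-(2c\tau_j/\alpha)\|u\|^2+2\|g\|^2+2\tau_j^2\|u\|^2\le-(c\tau_j/\alpha)\|u\|^2.$$

Hence, each step multiplies $r_j^2$ by at most $1-2^{-j}/(2\chi^2)$, and stage j needs only $O(2^j)$ steps. □

## 4. Matrices on Trees

Let $\mathcal T$ be a finite tree with root o. We write $\nu\succeq\mu$ if ν equals μ or descends from it, and we write $\mu^-$ for the parent of μ. The path to a node ν of depth k is $o=\nu_0,\dots,\nu_k=\nu$. The space $\mathbb R^{\mathcal T}$ carries the standard inner product.

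Let $A=(A_{ij})_{i,j\ge0}$ be an infinite matrix, and let m > 0. For ν of depth k, let A[ν] be the linear map of $\mathbb R^{\mathcal T}$ which acts on the coordinates $\nu_0,\dots,\nu_k$ by the leading (k+1) × (k+1) block of A, and multiplies all other coordinates by m. Put

$$\mathcal M(A,m)=\operatorname{conv}\{A[\nu]:\nu\in\mathcal T\}.$$

If A is bounded on $\ell^2$, every member of this set has norm at most max{‖A‖, m}.

We seek lower bounds for $M=\sum_\nu a_\nu A[\nu]\in\mathcal M(A,m)$ that do not depend on the tree. By continuity, we may assume that all the weights $a_\nu$ are positive. Define

$$p_\mu=\sum_{\nu\succeq\mu}a_\nu,\qquad(Px)_\mu=\sum_{\nu^-=\mu}(p_\nu/p_\mu)\,x_\nu,$$

$$\langle x,y\rangle_+=\sum_\mu p_\mu x_\mu y_\mu,\qquad\langle x,y\rangle_-=\sum_\mu(1-p_\mu)x_\mu y_\mu,$$

$$\Gamma(x,y)=\langle x,y\rangle_+-x_oy_o-\langle Px,Py\rangle_+.$$

We write $\|\cdot\|_\pm$ for the corresponding seminorms, and Γ(y) for Γ(y,y). Note that $p_o=1$. Since P is nilpotent, power series in P are finite sums.

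**Lemma 4.1.** For all y,

$$0\le\Gamma(y)\le\|y\|_-^2-\|Py\|_-^2.\tag{7}$$

In particular, P does not increase $\|\cdot\|_+$ or $\|\cdot\|_-$, and

$$\|y\|^2-\|Py\|^2\ge2\Gamma(y)+y_o^2.\tag{8}$$

**Proof.** Fix μ. For its children ν, put $\pi_\nu=p_\nu/p_\mu$, so that $\sum\pi_\nu\le1$. The contribution of μ to Γ(y) is

$$p_\mu\Big[\sum\pi_\nu y_\nu^2-\Big(\sum\pi_\nu y_\nu\Big)^2\Big]\ge0.$$

Its contribution to $\|y\|_-^2-\|Py\|_-^2-\Gamma(y)$ is $Q(p_\mu)$, where

$$Q(p)=\sum(1-2p\pi_\nu)y_\nu^2-(1-2p)\Big(\sum\pi_\nu y_\nu\Big)^2.$$

The function Q is affine, and Q(0) ≥ 0 by the Cauchy–Schwarz inequality. Moreover,

$$Q(1)=\sum_\nu(1-\pi_\nu)^2y_\nu^2+\sum_{\nu\ne\nu'}(\pi_{\nu'}y_\nu)(\pi_\nu y_{\nu'})\ge\sum_\nu\Big[(1-\pi_\nu)^2-\sum_{\nu'\ne\nu}\pi_{\nu'}^2\Big]y_\nu^2\ge0.$$

Hence, Q ≥ 0 on [0,1], which proves (7). Adding the identity $\|y\|_+^2-\|Py\|_+^2=\Gamma(y)+y_o^2$ gives (8). □

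We use matrices of the form

$$A_{0j}=v_j,\qquad A_{ij}=v_{j-i}-q\,v_{j-i+1}\quad(i\ge1),\tag{9}$$

where $v_0=1$ and $v_j=0$ for j < 0. Put $V=\sum_{j\ge0}v_jP^j$ and $\tilde V=\sum_{j\ge0}v_{j+1}P^j$, so that $V=I+P\tilde V$. The number $p_\mu(P^jx)_\mu$ is the sum of $p_\nu x_\nu$ over the nodes ν lying j levels below μ. Therefore, $(Mx)_o=(Vx)_o$ and

$$(Mx)_\mu=m(1-p_\mu)x_\mu+p_\mu[(Vx)_\mu-q(\tilde Vx)_\mu-qx_{\mu^-}],\qquad\mu\ne o.$$

Since $\sum_{\mu\ne o}p_\mu x_{\mu^-}y_\mu=\langle x,Py\rangle_+$, we obtain

$$\langle Mx,y\rangle=m\langle x,y\rangle_-+\langle Vx,(I-qP)y\rangle_+-q\,\Gamma(\tilde Vx,y).\tag{10}$$

Our first matrix is a Hessenberg matrix with constant Schur parameters, of the kind familiar from orthogonal polynomials on the unit circle (Ref. 21).

**Lemma 4.2.** Let 0 < q < 1 and $\gamma=1-q^2$. Let U be the matrix (9) for $v_j=q^j$, with row 0 multiplied by $\sqrt\gamma$. Then, for every finite tree and every $M\in\mathcal M(U,1)$,

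$$\sqrt\gamma\,\|x\|\le\|Mx\|\le\|x\|.$$

**Proof.** Row 0 of U is $\sqrt\gamma\,(1,q,q^2,\dots)$. Row i ≥ 1 is $(-q,\gamma,\gamma q,\gamma q^2,\dots)$, starting in column i − 1. All rows have norm 1. Row i ≥ 1 is orthogonal to every sequence that is geometric with ratio q from index i − 1 on, and hence to all earlier rows. Thus, ‖U‖ = 1, which gives the upper bound.

Let z = Mx and y = Vx. Then,

$$x=(I-qP)y,\qquad \tilde Vx=qy,\qquad z_o=\sqrt\gamma\,y_o.$$

Applying (10) to the matrix whose row 0 is not rescaled, and then using (8), we get

$$\begin{aligned}2y_o^2+2\sum_{\mu\ne o}z_\mu y_\mu&=2\langle x,y\rangle-2q^2\Gamma(y)\\&=\|x\|^2+\|y\|^2-q^2\|Py\|^2-2q^2\Gamma(y)\\&\ge\|x\|^2+\gamma\|y\|^2+q^2y_o^2.\end{aligned}$$

Therefore,

$$\|x\|^2\le y_o^2+\sum_{\mu\ne o}(2z_\mu y_\mu-\gamma y_\mu^2)\le\|z\|^2/\gamma.\qquad\square$$

Our second matrix represents a fractional difference.

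**Lemma 4.3.** Let 1/2 < σ < 1. Let A be the matrix (9) with q = 1 and $\sum v_jz^j=(1-z)^{\sigma-1}$. Then, there are m, c > 0, depending only on σ, such that ‖A‖ ≤ m and

$$\|(M+tI)x\|\ge ct\|x\|$$

for every finite tree, every $M\in\mathcal M(A,m)$, and every t > 0.

**Proof.** Put s = 1 − σ < 1/2. The numbers $v_j$ decrease to zero and are $O(j^{s-1})$, so $\|v\|=(\sum v_j^2)^{1/2}$ is finite. Put $m=2\|v\|+1$. The rows i ≥ 1 of A form a Toeplitz matrix whose coefficients have absolute sum 2. Hence, $\|A\|\le\|v\|+2\le m$.

For t ≥ 2m, the assertion holds with any c ≤ 1/2. Let t < 2m, and put

$$\delta=\min\{C_s^{-3},1/m\},\qquad\tau=\delta t\le2,\qquad\Delta=I-P.$$

Then, $V=\Delta^{-s}$. By the binomial series,

$$\Delta^\sigma=\sum_{j\ge1}g_j(I-P^j),\qquad g_j>0,\qquad\sum_{j\ge1} g_j=1.$$

Given x ≠ 0, define y by $x=\tau y+\Delta^\sigma y$. We estimate the terms of (10).

*First and Third Terms.* By (7), for j ≥ 1,

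$$2\langle(I-P^j)y,y\rangle_-=\|(I-P^j)y\|_-^2+\|y\|_-^2-\|P^jy\|_-^2\ge\|(I-P^j)y\|_-^2+\Gamma(y).$$

Averaging with the weights $g_j$ and using τ ≤ 2, we get

$$\langle x,y\rangle_-\ge\tau\|y\|_-^2+\tfrac12\|\Delta^\sigma y\|_-^2+\tfrac12\Gamma(y)\ge\tfrac14\|x\|_-^2+\tfrac12\Gamma(y).$$

Again by (7), $\Gamma^{1/2}$ is a seminorm and $\sum_{j\ge0}\Gamma(P^jx)\le\|x\|_-^2$. Hence,

$$\Gamma(\tilde Vx)^{1/2}\le\sum_{j\ge0}v_{j+1}\Gamma(P^jx)^{1/2}\le\|v\|\,\|x\|_-.$$

It follows that

$$|\Gamma(\tilde Vx,y)|\le\tfrac12\|v\|\,[\|x\|_-^2+\Gamma(y)]\le2\|v\|\langle x,y\rangle_-,$$

and so

$$m\langle x,y\rangle_--\Gamma(\tilde Vx,y)\ge\tfrac14\|x\|_-^2.\tag{11}$$

*Second Term.* By Lemma 4.1, Lemma 2.2 applies to Δ in the inner product $\langle\cdot,\cdot\rangle_+$. With u = Vx, we have $\Delta^su=x$. Thus,

$$\begin{aligned}\langle Vx,\Delta y\rangle_+&=\langle(\Delta^s)^*u,\,x-\tau y\rangle_+\\&\ge C_s^{-1}\|x\|_+^2-C_s\tau\|x\|_+\|y\|_+\\&\ge(2C_s)^{-1}\|x\|_+^2-\tfrac12C_s^3\tau^2\|y\|^2.\end{aligned}\tag{12}$$

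*Conclusion.* By (8), $\langle\Delta^\sigma y,y\rangle\ge0$, and so $t\langle x,y\rangle\ge t\tau\|y\|^2$. We add this to (11) and (12). Since $C_s^3\tau\le t$,

$$\langle(M+tI)x,y\rangle\ge\frac{\|x\|^2}{4C_s}+\frac{\delta t^2}{2}\|y\|^2\ge t\sqrt{\delta/(2C_s)}\;\|x\|\,\|y\|.$$

As y ≠ 0, the assertion holds with $c=\sqrt{\delta/(2C_s)}\le1/2$. □

## 5. Optimality of the Schemes

In this section, K = H and f = 0. A *scheme* starts at $x_0=0$ and chooses $x_{k+1}$ as an arbitrary function of the germs of F at $x_0,\dots,x_k$. Thus, $x_n$ costs n evaluations, and each evaluation reveals the value and all derivatives of F. The scheme may depend on η and on the constants of the problem, and its other computations are free.

A *randomized scheme* is a scheme drawn at random, independently of F, with measurable iterates. Our kernels are translation invariant, so the choice $x_0=0$ is no restriction.

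The next lemma converts the matrices of Section 4 into smooth maps that reveal one node per evaluation.

**Lemma 5.1.** Let A be bounded on $\ell^2$, with $A_{ij}=0$ for i > j + 1. Let m, β > 0 and 0 < q < 1. Assume that:

(i) $\|Mx\|\ge\beta\|x\|$ for every finite tree and every $M\in\mathcal M(A,m)$;

(ii) there is a real sequence with $w_0=1$, $\limsup|w_i|^{1/i}\le1/q$, and $\sum_iw_iA_{ij}=0$ for all j.

Then, for every n ≥ 1 and ε ∈ (0,1), there are a finite tree $\mathcal T$ and finitely many $C^\infty$ self-maps $F_\omega$ of $\mathbb R^{\mathcal T}$, with $\|F_\omega(0)\|=1$, such that:

(a) for all ω, x, y, we have $F_\omega(x)-F_\omega(y)=(M+E)(x-y)$ for some $M\in\mathcal M(A,m)$ and some matrix E with ‖E‖ ≤ ε;

(b) for every scheme, if ω is uniformly distributed, then $\|F_\omega(x_n)\|\ge(1-\epsilon)q^n$ with probability at least 1 − ε.

**Proof.** *Construction.* Put $W_k=(\sum_{i\le k}w_i^2)^{1/2}$. There is l ≥ 0 with

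$$W_l/W_{l+n}\ge(1-\epsilon/2)q^n.\tag{13}$$

Indeed, otherwise $W_{jn}\ge[(1-\epsilon/2)q^n]^{-j}$ for all j, contrary to (ii).

Let $\mathcal T$ have depth D = l + n. Nodes of depth less than l have one child. Nodes of depth l, …, D − 1 have N children, where N is chosen below. Let b be the unit vector with coordinate $w_i/W_l$ at the unique node of depth i ≤ l, and zero elsewhere. The index ω ranges over the leaves. Write

$$A_k=A[\omega_k],\qquad L=\max\{\|A\|,m\},\qquad[x]=(1+\|x\|^2)^{1/2},\qquad\xi(x)=x/[x].$$

Choose δ > 0 so small that

$$8LD\delta\le\min\{\epsilon,\beta/2\},\qquad9LD\delta(1+4/\beta)\le\epsilon q^n/2.\tag{14}$$

Since 1/t is not integrable at 0, there are δ′ ∈ (0,δ) and a smooth nondecreasing function ζ with ζ = 0 on [0,δ′], ζ = 1 on [δ,∞), and $t\zeta'(t)\le\delta$. Let ψ be a smooth 1-Lipschitz function with ψ = 0 on [−δ′,δ′] and $|\psi(t)-t|\le2\delta'$ for all t. Define

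$$t_k(x)=\Big(\sum_{j=k-1}^D\psi(\xi_{\omega_j}(x))^2\Big)^{1/2},\qquad1\le k\le D,$$

$$F_\omega(x)=A_0x-b+\sum_{k=1}^D\zeta(t_k(x))\,(A_k-A_{k-1})x.$$

This map is smooth, because ζ vanishes near 0.

*Proof of (a).* Since $A_{ij}=0$ for i > j + 1, the vector $(A_k-A_{k-1})x$ depends only on the coordinates of x at $\omega_{k-1}$ and $\omega_k$. Therefore,

$$\|(A_k-A_{k-1})x\|\le2L[x]\,(t_k(x)+3\delta').\tag{15}$$

The Jacobian of $F_\omega$ is

$$\Big\{A_0+\sum_k\zeta(t_k)(A_k-A_{k-1})\Big\}+\sum_k\zeta'(t_k)\,(A_k-A_{k-1})x\,(\nabla t_k)^{\mathsf T}.$$

Since $t_1\ge\dots\ge t_D$, the expression in braces is a convex combination of the $A_k$. Where $\zeta'(t_k)\ne0$, we have $t_k\ge\delta'$ and $\|\nabla t_k\|\le1/[x]$. By (15), the last sum has norm at most 8LDδ. Integration along a segment proves (a), with $\|E\|\le\min\{\epsilon,\beta/2\}$.

Since $\zeta(t_k)<1$ implies $t_k<\delta$, (15) also gives

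$$\|F_\omega(x)-(A_Dx-b)\|\le8LD\delta[x].\tag{16}$$

*Proof of (b).* The germ of $F_\omega$ at 0 does not depend on ω, so neither does $x_1$. For 1 ≤ k ≤ n, call $x_k$ *blind* if

$$|\xi_\mu(x_k)|<\delta',\qquad\text{for all }\mu\succeq\omega_{l+k}.$$

Near a blind point $x_k$, we have $t_j=0$ for j > l + k, and the other $t_j$ involve only the coordinates $\xi_{\omega_i}$ with i < l + k. Hence, the germ at $x_k$ is the same for all leaves below $\omega_{l+k}$.

By induction, the event that $x_1,\dots,x_{k-1}$ are blind is determined by $\omega_{l+k-1}$, and on this event $x_k$ is a function of $\omega_{l+k-1}$. As ‖ξ‖ ≤ 1, at most $(\delta')^{-2}$ of the N equally likely choices of $\omega_{l+k}$ prevent $x_k$ from being blind. We take $N\ge n/(\epsilon\delta'^2)$. Then, $x=x_n$ is blind with probability at least 1 − ε. Assume that it is.

If ‖x‖ > 4/β, then (a) gives $\|F_\omega(x)\|\ge(\beta/2)\|x\|-1\ge1$.

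Otherwise, let x′ be x with the coordinate at $\omega_D$ replaced by zero, so that $\|x-x'\|\le\delta[x]$. Let $\hat w$ have coordinates $w_i$ at $\omega_i$ for 0 ≤ i ≤ D, and zero elsewhere. By (ii),

$$\langle\hat w,A_Dx'\rangle=0,\qquad\langle\hat w,b\rangle=W_l,\qquad\|\hat w\|=W_D.$$

Thus, $\|A_Dx'-b\|\ge W_l/W_D$. From (13), (14), and (16),

$$\|F_\omega(x)\|\ge W_l/W_D-9LD\delta[x]\ge(1-\epsilon)q^n.\qquad\square$$

For a kernel with λ = 1, let $\mathcal F(\eta,\kappa)$ be the class of 1-Lipschitz maps that are η-strongly monotone with constant 1/κ and do not vanish at 0. We can now prove the main result.

**Theorem 5.1.** For every κ > 1, there is a kernel $\eta(x,y)=\varphi(x-y)$, with $\varphi\in\Phi(\ell^2)$, having the following property. For every n ≥ 1, every ε ∈ (0,1), and every randomized scheme, there is a $C^\infty$ map $F\in\mathcal F(\eta,\kappa)$ such that

$$\|F(x_n)\|\ge(1-\epsilon)(1-\kappa^{-2})^{n/2}\|F(0)\|\tag{17}$$

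with probability at least 1 − ε. Consequently, for all n,

$$\min_{\text{schemes}}\ \sup_{F\in\mathcal F(\eta,\kappa)}\frac{\|F(x_n)\|}{\|F(0)\|}=(1-\kappa^{-2})^{n/2},$$

and the minimum is attained by (4).

**Proof.** *One Block.* Fix n and a rational ε ∈ (0,1). Choose $\gamma\in(\kappa^{-2},1)$ close to $\kappa^{-2}$, put $q=\sqrt{1-\gamma}$, and then choose ε′ ∈ (0,ε), so that

$$(1-\epsilon')q^n\ge(1-\epsilon)(1-\kappa^{-2})^{n/2},\qquad(\sqrt\gamma-\epsilon')/(1+\epsilon')\ge1/\kappa.$$

The matrix U of Lemma 4.2 satisfies assumption (i) of Lemma 5.1, with m = 1. Assumption (ii) holds with $w_0=1$ and $w_i=\sqrt\gamma\,q^{-i}$ for i ≥ 1, because

$$\sum_iw_iU_{ij}=\sqrt\gamma\Big[q^j+\gamma\sum_{i=1}^jq^{j-2i}-q^{-j}\Big]=0.$$

Apply Lemma 5.1 with tolerance ε′, and apply Lemma 2.1 to $\mathcal M(U,1)$ on the resulting tree. This gives a map $\varphi_{n,\epsilon}$. By (a), every $F_\omega/(1+\epsilon')$ is 1-Lipschitz, and is strongly monotone with constant 1/κ for the kernel $\varphi_{n,\epsilon}(x-y)$. The linear map U[o] has the same two properties.

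*Direct Sum.* Identify $\ell^2$ with the Hilbert direct sum of these countably many blocks, and let φ be the direct sum of the $\varphi_{n,\epsilon}$. It suffices to treat rational ε. Let F act as $F_\omega/(1+\epsilon')$ on block (n,ε), and as the respective U[o] on every other block. Then, $F\in\mathcal F(\eta,\kappa)$.

The other blocks do not depend on ω, so a scheme on $\ell^2$ induces a scheme on block (n,ε). By (b), inequality (17) holds with probability at least 1 − ε over ω and the randomness of the scheme. Hence, it does so for some fixed ω. The last assertion follows from Theorem 3.1. □

The rate cannot be improved asymptotically either.

**Corollary 5.1.** For the kernel of Theorem 5.1 and every deterministic scheme, there is a single $F\in\mathcal F(\eta,\kappa)$ with

$$\liminf_{n\to\infty}\|F(x_n)\|^{1/n}\ge(1-\kappa^{-2})^{1/2}.$$

**Proof.** On each block $(n,2^{-n-1})$, n ≥ 1, use the map $x\mapsto F_\omega(nx)/[n(1+\epsilon')]$, with independent choices of ω. Use U[o] elsewhere. Since $\sum n^{-2}<\infty$, this defines a member of $\mathcal F(\eta,\kappa)$. We apply (b) to each of these blocks, conditionally on the others. With probability at least 1/2, we get $\|F(x_n)\|\ge(1-\kappa^{-2})^{n/2}/(4n)$ for all n. □

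The kernel of Theorem 5.1 depends on κ. We now show that almost the same loss occurs for a fixed kernel, for which the identity is η-strongly monotone.

**Theorem 5.2.** For every θ ∈ (1,2), there are c, C > 0 and a kernel $\eta(x,y)=\varphi(x-y)$, with $\varphi\in\Phi(\ell^2)$, such that:

(i) $\langle x-y,\eta(x,y)\rangle\ge c\|x-y\|^2$ for all x, y;

(ii) for every κ > C, n ≥ 1, ε ∈ (0,1), and every randomized scheme, there is a $C^\infty$ map $F\in\mathcal F(\eta,\kappa)$ for which, with probability at least 1 − ε,

$$\|F(x_n)\|\ge(1-\epsilon)\,[1-(C/\kappa)^\theta]^n\,\|F(0)\|.$$

**Proof.** Take A, m, c from Lemma 4.3 with σ = 1/θ. Fix n and rational t, ε ∈ (0,1). Since

$$\mathcal M(A+tI,m+t)=\mathcal M(A,m)+tI,$$

the pair (A + tI, m + t) satisfies assumption (i) of Lemma 5.1 with β = ct. The equations in assumption (ii) read

$$\sum_{i\le j}(w_i-w_{i+1})v_{j-i}+tw_j=0,\qquad j\ge0.$$

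They are solved by the Taylor coefficients of

$$w(z)=\frac{(1-z)^{\sigma-1}}{(1-z)^\sigma-tz}.$$

For $|z|<1-t^\theta$, we have $|1-z|^\sigma>t$, so the denominator does not vanish. Hence, assumption (ii) holds with $q=1-t^\theta$. Apply Lemma 5.1 with tolerance min{ε, ct/2}.

On the resulting tree, consider the compact convex set

$$\mathcal N=\{I+aM:0\le a\le1/t,\ M\in\mathcal M(A,m)\}.$$

By Lemma 4.3, it satisfies the assumption of Lemma 2.1 with constant c. We obtain a map $\varphi_{n,t,\epsilon}$ with

$$\langle x,\varphi_{n,t,\epsilon}(x)\rangle\ge c\|x\|^2,\qquad\langle(M+tI)x,\varphi_{n,t,\epsilon}(x)\rangle\ge ct\|x\|^2,$$

for all $M\in\mathcal M(A,m)$. By (a), the maps $F_\omega/(m+2)$ are 1-Lipschitz, and are strongly monotone for this kernel with constant $ct/[2(m+2)]$.

Let φ be the direct sum of all the $\varphi_{n,t,\epsilon}$. Then, (i) holds. Put C = 4(m+2)/c. Given κ > C, choose a rational t in [C/(2κ), C/κ]. Let F act as $F_\omega/(m+2)$ on block (n,t,ε), and as the identity elsewhere. Then, $F\in\mathcal F(\eta,\kappa)$, and (ii) follows from (b) as in the proof of Theorem 5.1. □

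**Corollary 5.2.** For every σ ∈ (1/2,1), there are c′ > 0 and a kernel on $\ell^2$, satisfying (S) and assumption (i) of Theorem 3.2 with G = I, such that the following holds. For every n ≥ 1 and every randomized scheme, there is a $C^\infty$, 1-Lipschitz, η-monotone map F, with a unique zero $x^*\ne0$, for which

$$\|F(x_n)\|\ge c'\,n^{-\sigma}\|x_0-x^*\|$$

with probability at least 9/10.

**Proof.** Apply Theorem 5.2 with θ = 1/σ, ε = 1/10, and $\kappa=C(2n)^\sigma$. Since $(1-1/(2n))^n\ge1/2$, we get $\|F(x_n)\|\ge\|F(0)\|/4$. The zero exists and is unique by Theorem 3.1, and $\|F(0)\|\ge\|x_0-x^*\|/\kappa$ by (3). □

**Remark 5.1.** For the kernels of Corollary 5.2, η-cocoercive equations that have a solution are solved at the rate 1/n, by Theorem 3.2, while no scheme attains this rate for all Lipschitz, η-monotone ones. Hence, η-cocoercivity cannot be replaced by an extragradient correction, or by any other device using local information, without a loss in the exponent.

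**Remark 5.2.** The lower bounds are worst-case statements; they do not assert that every nonlinear kernel is hard. We leave open whether θ = 2 is possible in Theorem 5.2, and whether acceleration is always possible for kernels of the form $\eta(x,y)=g(x)-g(y)$ with g nonlinear.
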